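\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{Hill-Climbing in Pairs Learns Walk-Summable Gaussian Graphical Models at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a greedy search over Markov blankets attains the minimax sample complexity of structure learning for all walk-summable Gaussian graphical models, provided that it may insert two variables at a time. If the $p$ variables have non-zero partial correlations of size at least $\kappa$, the graph is recovered in polynomial time from $O(\kappa^{-2}\log p)$ observations. The constant is absolute. Nothing is assumed about the degrees or the condition number, and the search does not need to know $\kappa$. The best previous bound for a polynomial-time method was $O(d\kappa^{-4}\log p)$, where the degree $d$ can be of order $\kappa^{-2}$. The usual search, which inserts one variable at a time, is optimal for attractive models but not for walk-summable ones. The same argument solves $k$-sparse linear regression in polynomial time at the minimax rate $k\log p/n$, for every walk-summable design with unknown covariance. Both results extend to a hierarchy of model classes whose first level consists of the well-conditioned models.
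\end{abstract}

\section{Introduction}
\subsection{Score-based learning of Gaussian graphical models}

The graph of a Gaussian graphical model can be learned one node at a time, by selecting the variables that are needed to predict that node. \citet{FMPL}, building on \citet{MPL}, turned this idea into an objective Bayesian method that does not require a decomposable graph. Candidate Markov blankets are scored by a fractional marginal pseudo-likelihood, and the score is optimised by hill-climbing. The method performed well in experiments with more variables than observations. Its consistency theorem, however, concerns the exact maximiser of the score in a fixed dimension. It leaves open how many observations are needed, and whether the hill-climb finds the maximiser at all.

The standard high-dimensional guarantees, both for $l_1$-methods \citep{MB06,RWRY} and for greedy methods \citep{ZHANG11,JJR}, assume that the model is well conditioned in some sense. Such assumptions exclude strongly dependent variables, and they are not statistically necessary. For $p$ variables, maximum degree $d$ and smallest non-zero partial correlation $\kappa$, an exhaustive search succeeds with $O(d\kappa^{-2}\log p)$ observations \citep{MVL}, while order $\kappa^{-2}\log p$ is necessary \citep{WWR}.

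The closest work to ours is that of \citet{KKMM}. They gave the first polynomial-time algorithms without a condition number for attractive models, and for the larger class of walk-summable models introduced by \citet{MJW}. An earlier method for the latter class needed further assumptions \citep{ATHW}. Table \ref{tab} lists their bounds. In both classes $d$ can be of order $\kappa^{-2}$, so the polynomial-time bounds are far from the lower bound.

\begin{table}[h]
\caption{Orders of the sample sizes that suffice for exact recovery without a bound on the condition number. Order $\kappa^{-2}\log p$ is necessary in both classes.}\label{tab}
\centering\small
\begin{tabular}{l|lll}
Models & Source & Observations & Time\\\hline
attractive & \citet{KKMM} & $\kappa^{-2}\log p$ & $p^{O(d)}$\\
attractive & \citet{KKMM} & $d\kappa^{-2}\log(1/\kappa)\log p$ & polynomial\\
walk-summable & \citet{KKMM} & $d\kappa^{-4}\log p$ & polynomial\\
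walk-summable & Corollary \ref{cor:graph} & $\kappa^{-2}\log p$ & $O(np^3)$
\end{tabular}
\end{table}

We close this gap with a small change to the hill-climb. Analyses of greedy selection rest on showing that one variable delivers a fair share of the improvement that is still available \citep{DK}. \citeauthor{KKMM} proved this for attractive models and showed that it fails for walk-summable ones. We observe that it always holds for a \emph{pair} of variables. If the predictors are walk-summable and $r$ of them would jointly reduce the residual variance by $\Delta$, then at most two of them reduce it by $\Delta/r$, whatever the response is. A companion inequality shows that redundant variables can be removed cheaply. Both inequalities survive a constant-factor distortion of the covariance matrix, and this is why they can be used with so few observations.

Since the response is arbitrary, we also obtain a result on sparse linear regression. For general fixed designs, there is complexity-theoretic evidence that polynomial-time methods must pay for a bad condition number \citep{ZWJ,LMW}. \citet{KKMR21} avoid this cost for Gaussian designs with a known graph of small treewidth. \citet{KKMM} obtain the slow rate $\sqrt{k\log p/n}$ when the design and the response are jointly walk-summable. We obtain the minimax rate $k\log p/n$ assuming only that the design is walk-summable. Its graph may be dense and unknown.

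Several ingredients are borrowed. The link between diagonal dominance and factor width two is due to \citet{BCPT}. Our trace bound is a form of the identity of \citet{FOSTER} for electrical networks, and electrical arguments were brought to this problem by \citet{KKMM}. Enlarging the set of features until one of them correlates with the residual is an idea of \citet{KKMR23}. Treating underfitted and overfitted sets by insertions, deletions and exchanges follows \citet{ZHANG11}, \citet{YWJ} and \citet{AS}, who work under eigenvalue conditions.

Section 2 recalls the score. Section 3 presents the search and the main theorem, whose proof is in Appendix A. Section 4 treats prediction and regression. The remaining proofs are in Appendix B.

\subsection{Notations and preliminaries}

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $\bm x\sim N_p(\bm 0,\Si)$ with positive definite precision matrix $\Om=\Si^{-1}$. The graph $G^*$ joins $i\neq j$ when $\Omega_{ij}\ne0$, and the Markov blanket $mb^*(j)$ is the set of neighbours of $j$. The partial correlations are $\rho_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ for $i\ne j$, and we put $\rho_{ii}=0$. Let
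$$
\kappa_j=\min_{i\in mb^*(j)}|\rho_{ij}|,\qquad \kappa=\min_j\kappa_j,
$$
with $\kappa_j=1$ for an isolated node.

The model is \emph{attractive} if all $\rho_{ij}\ge0$. It is \emph{walk-summable} if the matrix $(|\rho_{ij}|)$ has spectral radius less than one. Attractive models, models on forests and strictly diagonally dominant models are all walk-summable \citep{MJW}. The class therefore contains the Gaussian free fields on arbitrary weighted graphs, and its condition numbers are unbounded.

We write $\bm M\preceq\bm N$ when $\bm N-\bm M$ is positive semidefinite. The principal submatrix of $\bm M$ on $A$ is $\bm M_A$. For disjoint $A$ and $B$, the Schur complement of $\bm M_B$ in $\bm M_{A\cup B}$ is $\bm M_{A|B}$. We will use two standard facts about positive definite matrices: $\bm M_{A|B}$ is monotone in $\bm M$, and its inverse is the block of $(\bm M_{A\cup B})^{-1}$ indexed by $A$.

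The data matrix $\bm X$ has $n\ge4$ independent rows distributed as $\bm x$. Its columns are $\bm X_i$, and $\bm S=\bm X^T\bm X$. The orthogonal projection onto the span of the columns in $B$ is $P_B$. When a node $j$ has been fixed, we put
$$
\RSS(B)=\|\bm X_j-P_B\bm X_j\|^2=|\bm S_{B\cup\{j\}}|/|\bm S_B|,\qquad B\subseteq V\setminus\{j\},\ |B|<n .
$$
Throughout, $C_0=10^6$. No attempt has been made to optimise constants.

\section{Objective Comparison of Markov Blankets}

Using the fractional Bayes factors of \citet{CLR}, \citet{FMPL} assign to a candidate blanket $B$ of size $s$ the local score
\begin{equation}\label{fmpl}
p(\bm X_j\mid\bm X_B)=\pi^{-\frac{n-1}2}\,\frac{\Gamma(\frac{n+s}2)}{\Gamma(\frac{s+1}2)}\,n^{-\frac{2s+1}2}\,\RSS(B)^{-\frac{n-1}2}.
\end{equation}
Their prior on blankets has odds that do not depend on $p$. To account for the number of candidates in high dimensions, we use $p(B)\propto p^{-\gamma|B|}$ with $\gamma\ge2$ instead. Up to a constant, the log posterior score is then
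\begin{equation}\label{score}
\ell(B)=-\frac{n-1}2\log\RSS(B)-\pen(|B|),\qquad \pen(0)=0 .
\end{equation}
We say that a score of the form (\ref{score}) has \emph{penalty level} $L$ if
$$
L\le\pen(s+1)-\pen(s)\le2L\qquad\text{for all }0\le s\le n-2 .
$$
Our results hold for any such score. There are two main examples.

The first is (\ref{fmpl}) with the prior above. Put $g(t)=\log\Gamma(t+\frac12)-\log\Gamma(t)$. Then
$$
\pen(s+1)-\pen(s)=\gamma\log p+\log n-g\big(\tfrac{n+s}2\big)+g\big(\tfrac{s+1}2\big).
$$
By log-convexity of $\Gamma$, the function $g$ is increasing and $g(t)\le\frac12\log t$. Also $g(\frac12)=-\frac12\log\pi$. So the increments lie between $L=\gamma\log p+\frac12\log(n/\pi)$ and $\gamma\log p+\log n\le2L$.

The second is $\pen(s)=\gamma s\log p$, a criterion of extended BIC type \citep{CC}, with $L=\gamma\log p$. The two levels have the same order when $n$ is at most polynomial in $p$.

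\section{Structure Learning of Gaussian Graphical Models}

\subsection{Marginals of Small Factor Width}

A matrix has \emph{factor width} at most $w$ if it can be written as $\sum_a\bm u_a\bm u_a^T$, where each $\bm u_a$ has at most $w$ non-zero entries. We say that a positive definite matrix $\bm A$ is of \emph{type} $(w,K)$ if
\begin{equation}\label{type}
\bm M\preceq\bm A^{-1}\preceq K\bm M
\end{equation}
for some $\bm M$ of factor width at most $w$. Let $\CC(w,K)$ be the class of covariance matrices whose principal submatrices are all of type $(w,K)$. It is invariant under rescaling of the variables.

The smallest possible $K$ can be regarded as a condition number of order $w$. For $w=1$ it is the ordinary condition number after the best rescaling, and for $w=p$ it equals one. The next result shows that it can drop from an arbitrarily large value to one already at $w=2$.

\begin{proposition}\label{prop:class}
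\begin{enumerate}
\item[(a)] Every walk-summable model has $\Si\in\CC(2,1)$.
\item[(b)] If the model becomes walk-summable after conditioning on some $h$ variables, then $\Si\in\CC(2h+2,1)$.
\item[(c)] If $\Si_0\in\CC(w,1)$ and $\Si_0\preceq\Si\preceq K\Si_0$, then $\Si\in\CC(w,K)$.
\end{enumerate}
\end{proposition}

The $h$ variables in (b) need not be known, and their interactions are unrestricted. Since the classes are closed under marginalisation, they may also be latent factors.

\subsection{Learning Algorithm for Markov Blanket Discovery}

The \emph{hill-climb with step $w$} for node $j$ starts from $B=\emptyset$ and repeats the following round.
\begin{enumerate}
\item Among the non-empty sets $A\subseteq V\setminus(B\cup\{j\})$ with $|A|\le w$, find one that maximises $\ell(B\cup A)$. If it raises the score, insert it. Otherwise stop and return $B$.
\item As long as the deletion of a single member of $B$ raises the score, make such a deletion.
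\end{enumerate}
Step one is the forward--backward search used by \citet{MPL} and \citet{FMPL}. As in their work, the blankets are combined into a graph by the \texttt{AND} rule or the \texttt{OR} rule, which keep an edge when it is selected by both or by at least one of its endpoints. The procedure is unaffected by rescaling of the variables.

\subsection{Exact Recovery}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\Si\in\CC(w,K)$, and let the score have penalty level $L\ge C_0wK\log p$. With probability at least $1-4p^{-3}$, the following hold for every node $j$ such that
\begin{equation}\label{n}
n\ge C_0(wK)^2L/\kappa_j^2 .
\end{equation}
\begin{enumerate}
\item[(a)] The hill-climb with step $w$ stops within $n/L$ rounds and returns $mb^*(j)$.
\item[(b)] The set $mb^*(j)$ is the unique maximiser of the score among sets of size at most $2n/L$.
\end{enumerate}
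For an attractive model, with $(w,K)=(2,1)$ in the conditions, (a) also holds for the hill-climb with step one.
\end{theorem}

Condition (\ref{n}) involves only the edges at $j$. The rest of the graph may be dense and may have arbitrarily weak edges.

The proof is given in Appendix A. It rests on two deterministic lemmas, one for a set with many redundant members and one for a set with missing members. In both, $(\bm X_i)_{i\in T}$ are linearly independent vectors whose Gram matrix $\bm S_T$ is of type $(w,K)$, the vector $\bm z$ is arbitrary, and $q(B)=\|\bm z-P_B\bm z\|^2$. We fix $B\subseteq T$ and put $r=|T\setminus B|$.

\begin{lemma}\label{lem:over}
Overestimation. Let $F\subseteq B$ be non-empty with $|F|\ge4wKr$, and let $\bm z_0$ lie in the span of the vectors indexed by $T\setminus F$. Then some $i\in F$ satisfies
$$
q(B\setminus\{i\})-q(B)\le\frac{8wK}{|F|}\Big(q(B)-q(T)+\|P_T\bm z-\bm z_0\|^2\Big).
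$$
\end{lemma}

\begin{lemma}\label{lem:under}
Underestimation. If $r\ge1$, then some non-empty $A\subseteq T\setminus B$ with $|A|\le w$ satisfies
$$
q(B)-q(B\cup A)\ge\frac{q(B)-q(T)}{Kr}.
$$
\end{lemma}

For a free field, Lemma \ref{lem:under} has an electrical meaning. Ground the nodes in $B$ and reduce the network to the $r$ missing nodes. The available improvement is the energy of a certain potential in this network. The energy in one edge is at most the improvement due to its two endpoints, multiplied by the product of its conductance and its effective resistance. By Foster's identity these products add up to $r$, whatever the conductances are.

For walk-summable models, the theorem determines the sample complexity up to an absolute constant.

\begin{corollary}\label{cor:graph}
There is an absolute constant $C$ with the following property. For every walk-summable model and every
$$
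n\ge C\kappa^{-2}\log p,
$$
the hill-climb with step two and $\pen(s)=2C_0s\log p$ returns $G^*$, under either combination rule, in $O(np^3)$ arithmetic operations with probability at least $1-4p^{-3}$. The same holds for the fractional marginal pseudo-likelihood with $\gamma=2C_0$ when $n\ge C\kappa^{-2}\log(p/\kappa)$.

Conversely, for $\kappa\le1/2$, every estimator fails with probability at least $1-(n\kappa^2+\log2)/\log\binom p2$ on some attractive model with one edge of strength $\kappa$, if $p\ge3$.
\end{corollary}

\begin{proof}
Recovery follows from Theorem \ref{thm:main} and Proposition \ref{prop:class}(a). For each node, keep a copy of $\bm S$ swept on the current set $B$. Every candidate move is then evaluated in constant time, and an insertion or deletion costs $O(p^2)$. There are at most $n/L$ rounds, and no more variables are deleted than inserted. This gives the operation count.

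The converse is the argument of \citet{WWR}. The $\binom p2$ models with $\Om=\bm I-\kappa(\bm e_i\bm e_j^T+\bm e_j\bm e_i^T)$ have Kullback--Leibler divergence $\kappa^2/(1-\kappa^2)+\frac12\log(1-\kappa^2)\le\kappa^2$ from $N_p(\bm0,\bm I)$. Fano's inequality gives the claim.
\end{proof}

\subsection{Single Insertions Are Not Enough}

For $\kappa\le1/4$, let nodes $5,\dots,p$ be isolated, and give the first four nodes the precision matrix
\begin{equation}\label{example}
\begin{pmatrix}
1&-(1-3\kappa)&-\kappa&\kappa\\
-(1-3\kappa)&1&\kappa&-\kappa\\
-\kappa&\kappa&1&-(1-3\kappa)\\
\kappa&-\kappa&-(1-3\kappa)&1
\end{pmatrix}.
\end{equation}
This matrix is strictly diagonally dominant, and its weakest edges have strength $\kappa$. Node 1 depends on the difference $x_3-x_4$, about which neither variable says much on its own.

\begin{proposition}\label{prop:single}
In this model, let the score have penalty level $L\ge C_0\log p$, and let $L\le n\le L/(60\kappa^3)$. With probability at least $1-4p^{-3}$, the \texttt{OR}-graph of the hill-climb with step one contains none of the four edges between $\{1,2\}$ and $\{3,4\}$.
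\end{proposition}

Thus step one needs order $\kappa^{-3}\log p$ observations here. A further search among the subgraphs of the \texttt{OR}-graph, such as the \texttt{HC}-method of \citet{FMPL}, cannot repair the error.

\section{Prediction and Sparse Regression}

\citet{FMPL} also assess their method by predicting each variable from the others. We now give a guarantee for this task that assumes neither sparsity nor a minimum edge strength. The structural assumption is placed on the predictors only.

Fix a response $x_j$. The \emph{exchange search with step $w$} works on sets of size at most $\bar s=\lfloor n/L\rfloor$. It starts from $\emptyset$. A move removes at most $w$ variables and inserts at most $w$ variables. The search makes any move that raises the score by more than one, and it stops when there is none. Let $\hat{\bm b}$ be the least squares coefficient vector on the final set, and let $\mathcal R(\bm b)=E(x_j-\bm b^T\bm x_{-j})^2$ be the prediction error on a new observation.

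\begin{theorem}\label{thm:pred}
Let $\Si_{V\setminus\{j\}}\in\CC(w,K)$, and let the score have penalty level $L$ with $C_0wK\log p\le L\le n$. With probability at least $1-4p^{-3}$, the exchange search stops after at most $\frac n2\log(4\Sigma_{jj}\Omega_{jj})$ moves, and
$$
\mathcal R(\hat{\bm b})\le\var(x_j\mid\bm x_{B_0})\Big(1+\frac{112\,wK(|B_0|+w)L}{n}\Big)
$$
simultaneously for all $B_0\subseteq V\setminus\{j\}$ with $C_0(wK)^2(|B_0|+w)L\le n$.
\end{theorem}

The leading constant in this oracle inequality is one. Taking $B_0$ to be the support of a sparse regression gives the following.

\begin{corollary}\label{cor:reg}
Let $y=\bm\beta^T\bm x+\sigma\varepsilon$, where $\bm x\sim N_p(\bm0,\Si)$ is walk-summable, $\varepsilon$ is an independent standard normal variable, $\sigma>0$, and $\bm\beta$ is any vector with at most $k\ge1$ non-zero entries. There is an absolute constant $C$ such that, if $n\ge Ck\log p$, then with probability at least $1-4p^{-3}$ the exchange search with step two and $\pen(s)=2C_0s\log(p+1)$ satisfies
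$$
(\hat{\bm b}-\bm\beta)^T\Si(\hat{\bm b}-\bm\beta)\le C\,\frac{\sigma^2k\log p}{n}
$$
and uses a number of operations polynomial in $n$, $p$ and $\log(\var(y)/\sigma^2)$.
\end{corollary}

The search is not given $\Si$, its graph, $k$ or $\sigma$. For $k\le\sqrt p$ the rate is minimax optimal already when $\Si=\bm I$ \citep{RWY}.

\section{Discussion}

For walk-summable models, restricting attention to polynomial-time methods costs only a constant factor in the sample size. This holds for structure learning and for sparse regression, and in both problems the optimal rate is reached by local search on a standard score. The only new element in the hill-climb is the insertion of pairs, which Proposition \ref{prop:single} shows to be necessary. More generally, a search with step $w$ depends on the model through the condition number of order $w$, so a larger step trades computation for observations.

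The results have clear limits. Our constants are far too large to guide the choice of $\gamma$ in practice, and we have not studied the search numerically. The dependence on $w$ and $K$ is polynomial but probably not optimal, and outside the walk-summable class the penalty uses an upper bound on $K$. Scanning all pairs for all nodes takes time cubic in $p$. It would be useful to know whether a short list of candidate pairs, shared between the nodes, gives the same guarantee.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Appendix: Proof of Exact Recovery}

We prove Lemmas \ref{lem:over} and \ref{lem:under} first and then deduce Theorem \ref{thm:main}. By the Cauchy--Schwarz inequality, a matrix $\bm M$ of factor width at most $w$ satisfies $\bm M\preceq w\,\diag(\bm M)$. Hence (\ref{type}) implies
\begin{equation}\label{diag}
\bm A^{-1}\preceq wK\,\diag(\bm A^{-1}).
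\end{equation}

\subsection{Overestimation (Lemma 1)}

Let $\bm Q=(\bm S_T)^{-1}$ and write $P_B\bm z=\sum_{i\in B}v_i\bm X_i$. The squared distance from $P_B\bm z$ to the span of the vectors indexed by $T\setminus F$ equals $\bm v_F^T(\bm Q_F)^{-1}\bm v_F$. This span contains $\bm z_0$, and $\|P_T\bm z-P_B\bm z\|^2=q(B)-q(T)$. So (\ref{diag}) gives
\begin{equation}\label{sumv}
\sum_{i\in F}\frac{v_i^2}{Q_{ii}}\le wK\|P_B\bm z-\bm z_0\|^2\le2wK\Big(q(B)-q(T)+\|P_T\bm z-\bm z_0\|^2\Big).
\end{equation}

By the Schur complement formula, $(\bm S_B)^{-1}=\bm Q_B-\bm N$, where $\bm N$ has rank at most $r$ and $\bm 0\preceq\bm N\preceq\bm Q_B$. By (\ref{diag}), the matrix with entries $N_{il}/\sqrt{Q_{ii}Q_{ll}}$ has at most $r$ non-zero eigenvalues, each at most $wK$. Taking its trace gives $\sum_{i\in B}N_{ii}/Q_{ii}\le wKr$. So at most $2wKr\le|F|/2$ indices have $N_{ii}>Q_{ii}/2$.

For each of the other indices in $F$, the usual formula for dropping a regressor gives
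$$
q(B\setminus\{i\})-q(B)=\frac{v_i^2}{Q_{ii}-N_{ii}}\le\frac{2v_i^2}{Q_{ii}} .
$$
There are at least $|F|/2$ such indices. Averaging over them and using (\ref{sumv}) proves the lemma. \qed

\subsection{Underestimation (Lemma 2)}

Put $R=T\setminus B$. For $i\in R$, let $\bm c_i=\bm X_i-P_B\bm X_i$ and $g_i=\bm c_i^T\bm z$. The Gram matrix of the $\bm c_i$ is $\bm S_{R|B}$, and its inverse is the block of $(\bm S_T)^{-1}$ indexed by $R$. Restricting (\ref{type}) to $R$ therefore gives vectors $\bm u_a\in\mathbb R^R$, each with at most $w$ non-zero entries, such that
$$
\sum_a\bm u_a\bm u_a^T\preceq(\bm S_{R|B})^{-1}\preceq K\sum_a\bm u_a\bm u_a^T .
$$

Let $\delta$ be the largest value of $q(B)-q(B\cup A)$ over non-empty $A\subseteq R$ with $|A|\le w$. This difference is the squared length of the projection of $\bm z$ onto the span of $(\bm c_i)_{i\in A}$. Each vector $\sum_iu_{ai}\bm c_i$ lies in one of these spans, so $(\bm u_a^T\bm g)^2\le\delta\,\bm u_a^T\bm S_{R|B}\bm u_a$. It follows that
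$$
q(B)-q(T)=\bm g^T(\bm S_{R|B})^{-1}\bm g\le K\sum_a(\bm u_a^T\bm g)^2\le K\delta\,\mathrm{tr}\Big(\bm S_{R|B}\sum_a\bm u_a\bm u_a^T\Big)\le K\delta r .
$$
This is the claim. \qed

\subsection{Two Events of High Probability}

We use two published bounds. For $t\le n$, all singular values of an $n\times t$ standard Gaussian matrix lie within $\sqrt t+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{DS}. A $\chi^2_t$ variable exceeds $t+2\sqrt{tx}+2x$ with probability at most $e^{-x}$ \citep[Lemma 1]{LM}.

Assume $L\ge C_0\log p$, and put $\theta_t=10\sqrt{t\log p/n}$. For $t\le3n/L$ we have $\theta_t\le1/16$. Let $\mathcal E_1$ be the event that
\begin{equation}\label{rip}
(1-\theta_{|T|})\Si_T\preceq\bm S_T/n\preceq(1+\theta_{|T|})\Si_T\qquad\text{whenever }1\le|T|\le3n/L .
\end{equation}
For a set of size $t$, apply the first bound to the whitened columns with $u^2=2(t+4)\log p$. Then $\sqrt t+u\le4.4\sqrt{t\log p}$, which yields (\ref{rip}). So $\mathcal E_1$ fails with probability at most $\sum_{t\ge1}2\binom ptp^{-t-4}\le4p^{-4}$.

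On $\mathcal E_1$, the same two-sided bounds hold for the Schur complements inside each such $T$. We will mostly use them with the factors $1/2$ and $2$. In particular, $\bm S_T$ is of type $(w,4K)$ whenever $\Si_T$ is of type $(w,K)$. From now on
$$
\Lambda=4wK,
$$
so Lemmas \ref{lem:over} and \ref{lem:under} apply to the data with $\Lambda$ in place of $wK$ and $4K$ in place of $K$.

For the rest of Appendix A, rescale the variables so that $\Om$ has unit diagonal. For a node $j$, write $B^*=mb^*(j)$ and
$$
\bm X_j=\bm\mu+\bm\varepsilon,\qquad\bm\mu=\sum_{i\in B^*}\rho_{ij}\bm X_i .
$$
Here $\bm\varepsilon$ is standard normal and independent of the other columns. For a candidate $B\ne B^*$, put
$$
T=B\cup B^*,\quad r=|B^*\setminus B|,\quad f=|B\setminus B^*|,\quad\eta=\|(P_T-P_{B\cap B^*})\bm\varepsilon\|^2 .
$$
Let $\mathcal E_2$ be the event that, for all $j$ and $B$,
\begin{equation}\label{noise}
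\eta\le18(r+f)\log p .
\end{equation}
The projection in $\eta$ has rank at most $t=r+f$, and at most $\binom pt$ sets $B$ have a given value of $t$. The second bound with $x=(t+4)\log p$ shows that $\mathcal E_2$ fails with probability at most $2p^{-3}$. Thus $\mathcal E_1\cap\mathcal E_2$ has probability at least $1-4p^{-3}$. We work on this event.

\subsection{One Round of the Search}

Fix a node $j$ that satisfies (\ref{n}), and let $k=|B^*|$. By (\ref{diag}) we have $\Om\preceq wK\bm I$. Consequently
\begin{equation}\label{degree}
k\kappa_j^2\le(\Om^2)_{jj}\le wK\qquad\text{and}\qquad\Si\succeq\bm I/(wK).
\end{equation}
Together with (\ref{n}), the first inequality gives
\begin{equation}\label{room}
n/L\ge C_0wK\max(k,1).
\end{equation}

Call $B$ \emph{small} if $|B|\le2n/L$, and \emph{stable} if no single deletion raises its score. If $B$ is small, then (\ref{rip}) applies to $T\cup\{j\}$. Since $\var(x_j\mid\bm x_T)=1$, this gives
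\begin{equation}\label{rss}
n/2\le\RSS(T)\le\|\bm\varepsilon\|^2\le2n,\qquad\RSS(B)\ge n/2 .
\end{equation}
The vector $\bm\mu-P_B\bm\mu$ is a combination of the columns in $T$ that has coefficient $\rho_{ij}$ at each $i\in B^*\setminus B$. So (\ref{rip}) and (\ref{degree}) also give
\begin{equation}\label{signal}
\|\bm\mu-P_B\bm\mu\|^2\ge\frac{nr\kappa_j^2}{2wK}\ge256\Lambda rL .
\end{equation}

\begin{lemma}\label{lem:round}
Let $B\ne B^*$ be small and stable, and put $\Delta=\RSS(B)-\RSS(T)$. Then $r\ge1$, and there is a set $A$ with $1\le|A|\le w$ such that
\begin{equation}\label{gain}
\frac{\RSS(B)}{\RSS(B\cup A)}\ge1+\frac{\Delta}{16Krn}\qquad\text{and}\qquad\ell(B\cup A)\ge\ell(B)+2L .
\end{equation}
In an attractive model one can take $|A|=1$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{Delta}
r\ge1,\qquad\Delta\ge64\Lambda rL,\qquad\Delta\ge2\eta .
\end{equation}
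Note that $\eta$ bounds both $\|(P_T-P_B)\bm\varepsilon\|^2$ and $\|(P_T-P_{B^*})\bm\varepsilon\|^2$, and that $L\ge1152\Lambda\log p$.

Suppose that $f\ge1024\Lambda^2r$. Then $f\ge1$, and (\ref{noise}) gives $\eta\le36f\log p\le fL/(32\Lambda)$. By (\ref{rss}), a deletion that increases the residual sum of squares by $c$ changes the score by at least $L-c$. So stability forces $c\ge L$ for every deletion. Apply Lemma \ref{lem:over} with $\bm z=\bm X_j$, $F=B\setminus B^*$ and $\bm z_0=P_{B^*}\bm X_j$. Since $P_T\bm z-\bm z_0=(P_T-P_{B^*})\bm\varepsilon$, we get $L\le8\Lambda(\Delta+\eta)/f$. Hence $\Delta\ge fL/(16\Lambda)$. In particular $\Delta>0$, so $r\ge1$, and (\ref{Delta}) follows.

Suppose instead that $f<1024\Lambda^2r$. Then $r\ge1$, and (\ref{noise}) gives $\eta\le18\cdot2048\Lambda^2r\log p\le32\Lambda rL$. By (\ref{signal}),
$$
\sqrt\Delta=\|(P_T-P_B)(\bm\mu+\bm\varepsilon)\|\ge(16-\sqrt{32})\sqrt{\Lambda rL}\ge8\sqrt{\Lambda rL},
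$$
and (\ref{Delta}) holds again.

Next we find $A$. Let $\bm z=(\bm X_j-P_T\bm X_j)/\RSS(T)$. This vector is orthogonal to the columns in $T$, and $\bm z^T\bm X_j=1$. Therefore, if $U$ is any subspace of the span of these columns, the projection of $\bm z$ onto $U+\mathbb R\bm X_j$ has squared length $1/\mathrm{dist}(\bm X_j,U)^2$. Apply Lemma \ref{lem:under} to $\bm z$ and the sets $B\cup\{j\}\subseteq T\cup\{j\}$. It gives $A$ with
$$
\frac1{\RSS(B\cup A)}-\frac1{\RSS(B)}\ge\frac1{4Kr}\Big(\frac1{\RSS(T)}-\frac1{\RSS(B)}\Big).
$$
Multiplying by $\RSS(B)$ and using $\RSS(T)\le2n$ proves the first inequality in (\ref{gain}).

In the attractive case we argue as follows. For $i\in R=B^*\setminus B$, let $\bm c_i=\bm X_i-P_{B\cup\{j\}}\bm X_i$, and put $\bm c=\sum_{i\in R}\rho_{ij}\bm c_i$. A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse. Applied to a principal submatrix of $\Om$, this shows that $\Si_{R|B\cup\{j\}}$ has non-negative entries. The $\rho_{ij}$ are positive as well, so (\ref{rip}) gives
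$$
\Big(\sum_{i\in R}\rho_{ij}\|\bm c_i\|\Big)^2\le2nr\sum_{i\in R}\rho_{ij}^2\,\var(x_i\mid\bm x_{B\cup\{j\}})\le2nr\,\var\Big(\sum_{i\in R}\rho_{ij}x_i\,\Big|\,\bm x_{B\cup\{j\}}\Big)\le4r\|\bm c\|^2 .
$$
Hence some $i\in R$ has $(\bm c_i^T\bm z)^2/\|\bm c_i\|^2\ge(\bm c^T\bm z)^2/(4r\|\bm c\|^2)$. By the description of the projections of $\bm z$, this says
$$
\frac1{\RSS(B\cup\{i\})}-\frac1{\RSS(B)}\ge\frac1{4r}\Big(\frac1{\RSS'}-\frac1{\RSS(B)}\Big),
$$
where $\RSS'$ is the squared distance from $\bm X_j$ to the span of $\bm\mu$ and the columns in $B$. Now $\RSS'\le\|\bm\varepsilon-P_B\bm\varepsilon\|^2$, which is at most $2n$ and at most $\RSS(T)+\eta$. So $\RSS(B)-\RSS'\ge\Delta/2$ by (\ref{Delta}), and the first inequality in (\ref{gain}) holds with $A=\{i\}$.

Finally, in both cases $\Delta/(16Krn)\ge16wL/n$ by (\ref{Delta}). Since $16wL/n\le1$,
$$
\ell(B\cup A)-\ell(B)\ge\frac{n-1}2\log\Big(1+\frac{16wL}n\Big)-2wL\ge4wL-2wL\ge2L .
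$$
This is the second inequality.
\end{proof}

\subsection{The Whole Search (Theorem 1)}

It remains to show that the search visits only small sets, however low its initial score is. Define
$$
W(B)=n\exp\Big(\frac{2\ell(B)}{n-1}\Big)=\frac n{\RSS(B)}\exp\Big(-\frac{2\,\pen(|B|)}{n-1}\Big).
$$
This quantity increases with every move. The bounds on the penalty and (\ref{rss}) give
\begin{align}
W(B)&\ge\frac n{2\,\RSS(B)}&&\text{if }|B|\le n/(8L),\label{Wlow}\\
W(B)&\le2e^{-2L|B|/n}&&\text{if $B$ is small}.\label{Wup}
\end{align}
By (\ref{Wup}), a small set with $W(B)\ge1/8$ has size at most $1.4n/L$. By (\ref{room}), it is still small after the insertion of $w$ variables.

To prove (b), let $B$ maximise the score among small sets. It is stable. Also $W(B)\ge W(B^*)\ge1/4$, by (\ref{room}), (\ref{rss}) and (\ref{Wlow}). If $B\ne B^*$, Lemma \ref{lem:round} would give a small set with a higher score. So $B=B^*$.

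For (a), note that every round starts from a stable set. Consider a round that starts from $B$ with $|B|\le n/(8L)$ and $W=W(B)<1/8$. By (\ref{Wlow}), $\RSS(B)\ge n/(2W)>4n$. Hence $B\ne B^*$, and $\Delta\ge\RSS(B)/2\ge n/(4W)$ by (\ref{rss}). Lemma \ref{lem:round} shows that $1\le r\le k$ and that the value of $W$ after the round is at least
$$
\Big(W+\frac1{64Kk}\Big)\Big(1-\frac{4wL}{n-1}\Big)\ge W+\frac1{64Kk}-\frac{wL}n\ge W+\frac1{128Kk},
$$
where the last step uses (\ref{room}). During the first $17Kk$ rounds the size is at most $17wKk\le n/(8L)$. So $W\ge1/8$ is reached within $17Kk$ rounds, at a small set. If $k=0$, it holds from the start.

From then on $W\ge1/8$, and by induction every visited set is small. By Lemma \ref{lem:round}, every round that starts from $B\ne B^*$ raises the score by at least $2L$. Since $W\le2$, the total remaining increase is at most $\frac{n-1}2\log16\le1.4n$, so there are at most $0.7n/L$ such rounds. Then a round starts from $B^*$, and by (b) the search stops there. The total number of rounds is at most $17Kk+0.7n/L+1\le n/L$.

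For an attractive model, the same argument applies to the search with step one, by the last statement of Lemma \ref{lem:round}. \qed

\section{Appendix: Additional Proofs}

\subsection{The Model Classes (Proposition 1)}

(a) Rescale so that $\Om$ has unit diagonal, and put $\bar{\bm\rho}=(|\rho_{il}|)$. The vector $\bm t=\sum_{m\ge0}\bar{\bm\rho}^{\,m}\bm 1$ is positive and satisfies $\bar{\bm\rho}\,\bm t\le\bm t$ entrywise. Therefore $\Om$ is the sum of a non-negative diagonal matrix and the matrices $|\rho_{il}|\,\bm u_{il}\bm u_{il}^T$, $i<l$, where
$$
\bm u_{il}=\sqrt{t_l/t_i}\;\bm e_i-\mathrm{sign}(\rho_{il})\sqrt{t_i/t_l}\;\bm e_l .
$$
So $\Om$ has factor width at most two.

Now let $\Om=\sum_a\bm u_a\bm u_a^T$ be any precision matrix of factor width at most two. By Lagrange's identity, marginalising out $x_v$ leaves the quadratic form
$$
\bm x^T\Om\bm x-\frac{(\Om\bm x)_v^2}{\Omega_{vv}}=\frac1{\Omega_{vv}}\sum_{a<b}\big((u_{av}\bm u_b-u_{bv}\bm u_a)^T\bm x\big)^2 .
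$$
Each vector on the right vanishes at $v$. If $u_{av}$ and $u_{bv}$ are both non-zero, then $\bm u_a$ and $\bm u_b$ each have at most one other non-zero entry. Otherwise the vector is a multiple of $\bm u_a$ or of $\bm u_b$. In either case it has at most two non-zero entries. By induction, every marginal precision matrix has factor width at most two.

(b) Let $H$ be the conditioning set. Given $T$, put $T_0=T\setminus H$. By (a), the matrix $(\Si_{T_0|H})^{-1}$ has factor width at most two. Factor the density of $\bm x_{T_0\cup H}$ into the density of $\bm x_H$ and the conditional density of $\bm x_{T_0}$. This writes its precision form as a sum of squares of linear forms, each involving at most two variables outside $H$.

Write this sum as $\|\bm U\bm x_T+\bm Z\bm x_{H\setminus T}\|^2$, and let $h'=|H\setminus T|$. The precision form of $\bm x_T$ is its minimum over $\bm x_{H\setminus T}$. This minimum is the Gram determinant of $[\bm Z,\bm U\bm x_T]$ divided by that of $\bm Z$. By the Cauchy--Binet formula, it is a positive multiple of the sum of the squared maximal minors of $[\bm Z,\bm U\bm x_T]$. Each minor is a linear form in $\bm x_T$ that uses $h'+1$ rows of $\bm U$. It thus involves at most $2(h'+1)+(h-h')\le2h+2$ variables.

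(c) Take $\bm M=K^{-1}((\Si_0)_T)^{-1}$ in (\ref{type}). \qed

\subsection{Single Insertions (Proposition 2)}

Up to signs, the model (\ref{example}) has symmetries that take any ordered weak pair to $(1,3)$. So it suffices to compute the correlations of this pair.

Marginalising out $x_4$ leaves the precision entries $1-\kappa^2$, $3\kappa(2-3\kappa)$ and $-3\kappa^2$ at positions $(1,1)$, $(3,3)$ and $(1,3)$. The squared correlation of $x_1$ and $x_3$ given $x_2$ is therefore
$$
\frac{3\kappa^3}{(1-\kappa^2)(2-3\kappa)}\le3\kappa^3 .
$$
For the marginal correlation, note that the sums $(x_1+x_2)/\sqrt2$ and $(x_3+x_4)/\sqrt2$ have variance $1/(3\kappa)$. They are independent of each other and of the differences $(x_1-x_2)/\sqrt2$ and $(x_3-x_4)/\sqrt2$. The differences have a precision matrix with diagonal $2-3\kappa$ and off-diagonal $-2\kappa$. Hence $\var(x_1)=\var(x_3)\ge1/(6\kappa)$ and $0\le\mathrm{cov}(x_1,x_3)\le\kappa$. The squared marginal correlation is at most $36\kappa^4\le9\kappa^3$.

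Thus, for $B\subseteq\{2\}$ and any $i\ge3$, the correlation $\rho$ of $x_1$ and $x_i$ given $\bm x_B$ satisfies $\rho^2\le9\kappa^3$. On $\mathcal E_1$, its sample version satisfies $|\hat\rho|\le(|\rho|+\theta_3)/(1-\theta_3)$. So
$$
n\hat\rho^2\le27n\kappa^3+900\log p\le L/2,
$$
and in particular $\hat\rho^2\le1/2$. Inserting $i$ changes the score by at most $-\frac n2\log(1-\hat\rho^2)-L\le n\hat\rho^2-L<0$. The search for node 1 therefore never leaves the subsets of $\{2\}$. The same reasoning applies to nodes 2, 3 and 4. \qed

\subsection{Prediction (Theorem 2)}

We work on $\mathcal E_1$. There $\RSS(\emptyset)\le2n\Sigma_{jj}$, and $\RSS(B)\ge n/(2\Omega_{jj})$ whenever $|B|\le\bar s$. This bounds the total increase of the score, and hence the number of moves.

Let $B$ be the final set, and fix $B_0$ as in the theorem. Put
$$
k=|B_0|,\quad v=\var(x_j\mid\bm x_{B_0}),\quad T=B\cup B_0,\quad f=|B\setminus B_0| .
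$$
Then $|T|+1\le3n/L$. Let $\bm b_0$ be the population regression coefficients on $B_0$. Let $\bm z_0$ be the corresponding combination of columns, and put $\bm e=\bm X_j-\bm z_0$. Define
$$
\Delta=\RSS(B)-\RSS(T),\qquad D=\|P_T\bm X_j-\bm z_0\|^2=\|\bm e\|^2-\RSS(T).
$$
By (\ref{rip}), $\RSS(T)\le\|\bm e\|^2\le2nv$ and $\mathcal R(\hat{\bm b})\le2\,\RSS(B)/n$. The claim is trivial if $\RSS(B)<nv/2$, so we assume $\RSS(B)\ge nv/2$.

\medskip
\emph{Step 1: a bound on $\Delta$.} We first make room for an insertion. If $|B|\le\bar s-w$, let $B'=B$. Otherwise obtain $B'$ by $w$ successive deletions. Each is chosen by Lemma \ref{lem:over}, with $T$, $\bm z=\bm X_j$ and $\bm z_0$ fixed, and with $F$ the part of the current set outside $B_0$. At every stage at most $k+w$ members of $T$ are missing, and
$$
|F|\ge\bar s-2w-k\ge\bar s/2\ge4\Lambda(k+w),
$$
so the lemma applies. Each deletion multiplies $\RSS(\cdot)-\RSS(T)+D$ by at most $1+16\Lambda/\bar s$. Since $16\Lambda w\le\bar s$, in both cases we have
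$$
0\le\RSS(B')-\RSS(B)\le\frac{32\Lambda w}{\bar s}(\Delta+D).
$$

Suppose $\Delta>0$. Lemma \ref{lem:under} gives $B''=B'\cup A$ with
$$
\RSS(B')-\RSS(B'')\ge\frac{\Delta}{4K(k+w)} .
$$
The set $B''$ is one move away from $B$, and the search stopped at $B$. Using $-\log t\ge1-t$, we get
$$
1\ge\ell(B'')-\ell(B)\ge\frac{n-1}2\cdot\frac{\RSS(B)-\RSS(B'')}{\RSS(B)}-2wL .
$$
So $\RSS(B)-\RSS(B'')\le(8wL/n)\RSS(B)$. Combining these inequalities with $\RSS(B)\le\Delta+2nv$ gives
$$
\Delta\le\frac{32\Lambda^2(k+w)}{\bar s}(\Delta+D)+\frac{8\Lambda(k+w)L}{n}(\Delta+2nv).
$$
Both fractions are at most $1/100$, by the condition on $B_0$. Hence
\begin{equation}\label{step1}
\Delta\le D/6+17\Lambda(k+w)Lv ,
\end{equation}
which also holds when $\Delta=0$.

\medskip
\emph{Step 2: a bound on $f$.} A deletion that increases the residual sum of squares by $c$ changes the score by at least $L-c/v$. So every deletion from $B$ has $c\ge(L-1)v\ge Lv/2$. If $f>4\Lambda k$, Lemma \ref{lem:over} gives $Lv/2\le8\Lambda(\Delta+D)/f$. In either case,
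\begin{equation}\label{step2}
f\le4\Lambda k+\frac{16\Lambda(\Delta+D)}{Lv}.
\end{equation}

\medskip
\emph{Step 3: from the sample to the population.} Let $a^2$ be the population variance of $(\hat{\bm b}-\bm b_0)^T\bm x_{-j}$, with the coefficients held fixed. Then
$$
na^2\le2\|P_B\bm X_j-\bm z_0\|^2\le4(\Delta+D).
$$
The difference $\mathcal R(\hat{\bm b})-v$ equals $a^2$ minus twice the covariance of this linear form with $x_j-\bm b_0^T\bm x_{-j}$. The same expression in sample moments equals $(\RSS(B)-\|\bm e\|^2)/n=(\Delta-D)/n$. By (\ref{rip}) for $T\cup\{j\}$, with $\theta=\theta_{k+f+1}\le1/16$, the two differ by at most
$$
\theta a^2+2\theta a\sqrt v\le a^2/8+16\theta^2v .
$$
By (\ref{step2}) and $L\ge C_0\Lambda\log p/4$,
$$
16n\theta^2v=1600(k+f+1)v\log p\le(k+1)Lv+(\Delta+D)/8 .
$$
Putting these bounds together and using (\ref{step1}), we obtain
$$
n\big(\mathcal R(\hat{\bm b})-v\big)\le\tfrac{13}8\Delta-\tfrac38D+(k+1)Lv\le28\Lambda(k+w)Lv .
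$$
Since $\Lambda=4wK$, this is the claimed inequality. \qed

\end{document}
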